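# Identification and Minimax Estimation of Welfare Gain Bounds under Higher-Moment Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable bounds on the welfare gain from a policy change are usually derived from mean independence. This paper asks what it costs to tighten them by assuming that the first $k$ moments of each potential outcome do not depend on the instrument. Outcomes are bounded, and the covariates and the instrument take finitely many values. I characterize the sharp bounds and show that they are Hölder continuous with exponent $1/2$, with a constant that does not depend on $k$. When the policies differ at $K$ covariate values and $kK\le n$, this gives an estimator whose worst-case error is at most of order $(kK/n)^{1/4}$. For every $k\ge2$, the rate is minimax up to a factor $\log^3n$, already in experiments with a strong binary instrument. For fixed $k\geq 2$ and $K$, the minimax rate is exactly $n^{-1/4}$, against $n^{-1/2}$ under mean independence. If the restriction covers the means, the variances, and the covariance of the potential outcomes, no estimator of the sharp bounds is uniformly consistent.

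## 1 Introduction

A policymaker who considers replacing one treatment rule with another wants to know how much average welfare would change. When compliance in the available experiment is imperfect, this welfare gain is only partially identified. Byambadalai (2022) derives its sharp bounds when an instrument is mean independent of the potential outcomes, and studies root-$n$ inference with a binary instrument.

The instrument in that paper's application is a randomized offer of job training. Such an offer is unrelated to the variances of potential earnings as well as to their means. Using this fact can matter a great deal. In Example 1 below, adding the second moment shrinks an interval that contains zero to a single positive point. It is therefore natural to improve the bounds by adding moments, and to ask how well the improved bounds can be estimated.

I answer this question for outcomes in $[-1,1]$ and discrete covariates. The table reports the minimax absolute error with a binary instrument and $n$ observations, when the two policies differ at $K$ covariate values and $kK\le n$.

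| Moments unaffected by the instrument | Minimax error for the sharp bounds |
|---|---|
| Means | at most of order $(K/n)^{1/2}$ |
| First $k\ge2$ moments of each outcome, $k$ and $K$ fixed | of order $n^{-1/4}$ |
| First $k\ge2$ moments of each outcome, $k$ and $K$ growing | $(kK/n)^{1/4}$, up to a factor $\log^3n$ |
| Means, variances, and covariance | at least $1/6$ for every $n$ |

The first row is elementary, and the other three are the results of this paper. The exponent is halved as soon as the second moment is added. Further moments of each outcome do not reduce it again, but a single cross moment destroys uniform consistency.

The upper bound requires no constraint qualification or margin condition. The identified set of moments is an intersection of curved convex sets in $k$ dimensions, and these sets may barely touch. I use a first-order differential operator to replace any dual solution by one with small multipliers and nearly the same value. The loss does not depend on $k$.

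For the lower bound, I place the outcomes of compliers and defiers at alternating extrema of a polynomial of degree $k$. The sharp bound then moves like the square root of the share of never-takers. For large $k$, I also open a narrow window in the support where changes in that share are hard to detect.

### 1.1 Related Literature

Bounds under mean independence are due to Manski (1990). Bounds under full independence are studied by Balke and Pearl (1997), Manski (2003), Beresteanu, Molchanov, and Molinari (2012), and Kitagawa (2021). Diegert, Masten, and Poirier (2026) consider other relaxations of independence. Loh (2019) and Saengkyongam et al. (2022) use higher-moment restrictions to point identify models with additive errors. I am not aware of earlier minimax results for the bounds considered here.

Chernozhukov, Lee, and Rosen (2013) develop inference for intersection bounds. Levis et al. (2023) and Semenova, Khandamiryan, and Korobka (2026) obtain root-$n$ estimators of sharp bounds under margin or other regularity conditions. The general rates of Chernozhukov, Hong, and Tamer (2007) rest on geometric conditions, which Kaido, Molinari, and Stoye (2022) relate to constraint qualifications.

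The closest work on estimation is Voronin (2025). He shows that the value of a general linear program has no uniformly consistent estimator, and obtains uniform consistency under a conditioning assumption. My estimator caps a Lagrange multiplier, which is the dual form of the kind of penalty he uses. The new step is a bound on the resulting bias that holds over the entire model.

It is well known that tangent constraints can produce square roots. For general semidefinite systems, the exponent in an error bound can be halved at each step of facial reduction (Sturm, 2000). Theorem 2 shows that no such compounding affects the welfare gain bounds. The logarithmic lower bounds use the moment-matching priors of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011).

Section 2 describes the model. Section 3 gives the identification results, and Section 4 gives the estimator and the lower bounds. Section 5 concludes. The Appendix states the classical results I use and contains all proofs.

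**Notation.** Let $\Pi_k$ be the real polynomials in $y$ of degree at most $k$, with the supremum norm $\|\cdot\|$ on $[-1,1]$. Let $\Pi_k^+$ be those that are nonnegative on $[-1,1]$. Measures are finite, nonnegative, and supported on $[-1,1]$ unless stated otherwise. I write $\mu(Q)=\int Q\,d\mu$, and $\iota_y$ is the point mass at $y$. For linear functionals $a,b$ on $\Pi_k$, $a\succeq b$ means $a(Q)\ge b(Q)$ for all $Q\in\Pi_k^+$. The dual norm is $\|a\|_*=\sup\{|a(Q)|:Q\in\Pi_k,\|Q\|\le1\}$.

## 2 Setup

Let $Y_1,Y_0\in[-1,1]$ be potential outcomes, $D\in\{0,1\}$ the treatment, and $Y=DY_1+(1-D)Y_0$. Any known bounded range can be rescaled to $[-1,1]$. The covariate $X$ takes finitely many values, and the instrument $Z$ takes values in $\{0,\dots,M-1\}$ with $M\geq2$. I assume that $P(Z=z|X=x)\ge\kappa>0$. Covariate values of probability zero are ignored throughout.

The welfare gain from replacing a binary treatment rule $\delta^*$ with $\delta$ is
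$$\beta=E[(Y_1-Y_0)(\delta(X)-\delta^*(X))].$$
As in Byambadalai (2022), let $\theta_{10}=\delta(1-\delta^*)$ and $\theta_{01}=\delta^*(1-\delta)$. Let $K\ge1$ be the number of covariate values at which the rules differ.

**Assumption 1 (IV of order $k$).** For $d\in\{0,1\}$ and $j=1,\dots,k$,
$$E[Y_d^j|X,Z]=E[Y_d^j|X].$$

The case $k=1$ is Assumption 2 of Byambadalai (2022). Imposing Assumption 1 for all $k$ amounts to independence of each $Y_d$ and $Z$ given $X$. Let $\mathcal F_k$ be the set of distributions of $(Y,D,X,Z)$ that are consistent with this setup and Assumption 1.

## 3 Identification

### 3.1 Sharp identified region

The data identify the measures
$$\pi_z^{d,x}(B)=P(Y\in B,\,D=d\,|\,X=x,Z=z).$$
For a tuple of measures $\pi=(\pi_z)_z$, define
$$\mathcal M(\pi)=\{m\text{ linear on }\Pi_k:\ m(1)=1,\ m\succeq\pi_z\text{ for all }z\}.$$
I call $\pi$ *feasible* if this set is nonempty. In that case, let $L(\pi)$ and $U(\pi)$ be the minimum and maximum of $m(y)$ over $\mathcal M(\pi)$.

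In the language of random sets, $\mathcal M(\pi^{d,x})$ is an intersection over $z$ of conditional selection expectations. The random set is the point $(Y,\dots,Y^k)$ when $D=d$, and the convex hull of the moment curve otherwise.

For $\lambda\ge1$ and any tuple $\pi$, feasible or not, let
$$V_\lambda(\pi)=\max\Big\{\sum_z\pi_z(Q_z)-\lambda:\ Q_z\in\Pi_k^+,\ \sum_zQ_z=\lambda+y\Big\}.\tag{1}$$

**Theorem 1 (Sharp bounds).** *Under Assumption 1, the sharp identified region of $\beta$ is $[\beta_l,\beta_u]$, where*
$$\beta_l=E\big[(L(\pi^{1,X})-U(\pi^{0,X}))\,\theta_{10}(X)+(L(\pi^{0,X})-U(\pi^{1,X}))\,\theta_{01}(X)\big],\tag{2}$$
*and $\beta_u$ is obtained by interchanging $L$ and $U$. For every feasible $\pi$, $L(\pi)=\sup_{\lambda\ge1}V_\lambda(\pi)$.*

Statements about $U$ and $\beta_u$ follow from those about $L$ and $\beta_l$ by reflecting $y\mapsto-y$. For $k=1$, we have $L(\pi)=V_1(\pi)=\max_z\pi_z(1+y)-1$, and (2) is Corollary 3 of Byambadalai (2022).

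In the examples, $Z$ is a binary randomized offer. Compliers have $D=Z$, defiers have $D=1-Z$, always-takers have $D=1$, and never-takers have $D=0$.

**Example 1.** Suppose there are no covariates, $\delta=1$, and $\delta^*=0$. For $0\le s\le1/12$, the population is as follows.

| Type | Share | $Y_1$ | $Y_0$ |
|---|---|---|---|
| Compliers | $2/3-s$ | $0$ | $-1$ |
| Defiers | $1/3$ | $\pm1$ with equal probability | $1$ |
| Never-takers | $s$ | $0$ | $-1$ |

Mean independence gives $E[Y_0]=-1/3$ and $|E[Y_1]|\le1/3+s$. The identified region for $k=1$ is therefore $[-s,\,2/3+s]$.

Now let $k=2$ and $m_j=E[Y_1^j]$. The arm $Z=1$ requires $m_2\le1/3+s$ and $m_1^2\le(1/3+s)m_2$. The arm $Z=0$ requires $m_1^2\le\frac23(m_2-\frac13)$. The identified region becomes
$$\big[\,1/3-\sqrt{2s/3},\ \ 1/3+\sqrt{2s/3}\,\big].$$
The second moment determines the sign of the welfare gain, and at $s=0$ it determines the value. However, an error of order $n^{-1/2}$ in $s$ can now move the bounds by order $n^{-1/4}$.

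**Remark 1.** In a randomized experiment without defiers, one of the two measures $\pi_z^{d,x}$ dominates the other, so the bounds do not depend on $k$. A monotone first stage, $P(D=1|X,Z=1)\ge P(D=1|X,Z=0)$, does not have this effect, as Example 1 shows. Nor does it determine which $z$ attains the bound when $k=1$, as Lemma 3 of Byambadalai (2022) asserts. Suppose two thirds of the population are compliers with $Y_1=-1$ and the rest are defiers with $Y_1=1$. Then the lower bound on $E[Y_1]$ is $-1$ from $z=1$ and $-1/3$ from $z=0$.

### 3.2 Stability of the bounds

Define the *slack* of a feasible $\pi$ by
$$s(\pi)=1-\min\{m(1):m\succeq\pi_z\text{ for all }z\}.$$
It measures how far the data are from refuting Assumption 1. Under random assignment, $s(\pi^{1,x})$ is at least the share of never-takers at $x$, and $s(\pi^{0,x})$ is at least the share of always-takers.

When the slack is small, the supremum in Theorem 1 may require a very large $\lambda$. I therefore consider the truncated bound
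$$L_\Lambda(\pi)=\max_{1\le\lambda\le\Lambda}V_\lambda(\pi),\qquad\Lambda\ge1,$$
and define $U_\Lambda$ by reflection. The following lemma controls the effect of truncation.

**Lemma 1.** *The operator $AQ=yQ+(1-y^2)Q'/k$ maps $\Pi_k$ into $\Pi_k$ and satisfies $A1=y$. For every $Q\in\Pi_k^+$,*
$$(AQ)^2\le\|Q\|\,Q\quad\text{on }[-1,1].$$

**Theorem 2 (Stability).** *For every $k\ge1$, every $\Lambda\geq1$, and all feasible $\pi$ and $\pi'$:*

*(i)* $U(\pi)-L(\pi)\le2\sqrt{Ms(\pi)}$;

*(ii)* $0\le L(\pi)-L_\Lambda(\pi)\le3M/\Lambda$;

*(iii)* $|L(\pi)-L(\pi')|\le5\big(M\sum_z\|\pi_z-\pi_z'\|_*\big)^{1/2}$.

Part (i) says that the mean is point identified whenever the slack is zero. Example 1 shows that the exponents in all three parts cannot be improved for $k=2$.

## 4 Estimation and Inference

### 4.1 Estimator and its rate

Suppose we observe $n\ge kK$ independent draws from $F$, and put
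$$r=\sqrt{kK/n}.$$
Let $n_x$ and $n_{xz}$ be the cell counts. Let $\hat\pi_z^{d,x}$ be the sample analog of $\pi_z^{d,x}$, set to zero if $n_{xz}=0$. Define $\hat\beta_l$ from (2) by using the weights $n_x/n$ and replacing $L(\pi^{d,x})$ and $U(\pi^{d,x})$ with $L_\Lambda(\hat\pi^{d,x})$ and $U_\Lambda(\hat\pi^{d,x})$, where $\Lambda=r^{-1/2}$. Define $\hat\beta_u$ in the same way.

Each term is the value of a semidefinite program. It is well defined even when $\hat\pi^{d,x}$ is not feasible.

Let $s(F)$ be the smallest slack $s(\pi^{d,x})$ over $d$ and over the $x$ at which the rules differ.

**Theorem 3 (Upper bound).** *There is a constant $\bar C$, depending only on $M$ and $\kappa$, such that for all $k\ge1$, $n\ge kK$, and $F\in\mathcal F_k$,*
$$E|\hat\beta_l-\beta_l|+E|\hat\beta_u-\beta_u|\ \le\ \frac{\bar C\,r}{\sqrt{s(F)+r}}\ \le\ \bar C\Big(\frac{kK}n\Big)^{1/4}.$$

The estimator does not use $s(F)$. For fixed $k$ and $K$, it attains the root-$n$ rate whenever the slack is bounded away from zero. For $k=1$, taking $\Lambda=1$ introduces no bias, and the same proof gives the rate $\sqrt{K/n}$ uniformly.

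### 4.2 Minimax lower bounds

The lower bounds hold on a small and favorable class. Let $\mathcal R$ be the set of distributions generated by experiments with the following properties:

- $Z$ is binary, with $P(Z=1|X)=1/2$.
- Given $X$, $Z$ is independent of the potential outcomes and the compliance type.
- $P(D=1|X,Z=1)-P(D=1|X,Z=0)\ge1/4$.

With $M=2$ and $\kappa=1/2$, we have $\mathcal R\subset\mathcal F_k$ for every $k$. Let
$$R_n=\inf_{\tilde\beta}\sup_{F\in\mathcal R}E_F|\tilde\beta-\beta_l(F)|,$$
where the infimum is over all estimators and $\beta_l$ is the sharp bound (2) of order $k$.

**Theorem 4 (Lower bound).** *There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $n\ge kK$:*

*(a)* $R_n\ge c\,n^{-1/4}$;

*(b)* $R_n\ge c\,(kK/n)^{1/4}(\log n)^{-1/2}$ *if* $k\ge C\log^4n$;

*(c)* $R_n\ge c\,(kK/n)^{1/4}(\log n)^{-3}$.

The slow rate also limits inference on the welfare gain itself. Call a random interval $CI$ *honest* if $P_F(b\in CI)\ge0.95$ for every $F\in\mathcal F_k$ and every $b\in[\beta_l(F),\beta_u(F)]$.

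**Corollary 1 (Confidence intervals).** *Let $M=2$, $\kappa=1/2$, $k\ge2$, and $n\ge kK$. The interval $[\hat\beta_l-40\bar C\sqrt r,\ \hat\beta_u+40\bar C\sqrt r]$ is honest. Conversely, there is an $F_0\in\mathcal R$, not depending on $n$, at which every honest interval satisfies*
$$E_{F_0}(\beta_l(F_0)-\inf CI)_+\ge c\,n^{-1/4}.$$

### 4.3 Adding a cross moment

A randomized offer is also unrelated to the covariance of $Y_1$ and $Y_0$. Theorem 3 does not extend to this restriction.

**Theorem 5 (Covariance).** *Let $\beta_l^{\rm cov}$ be the sharp lower bound on $\beta$ under Assumption 1 with $k=2$ together with $E[Y_1Y_0|X,Z]=E[Y_1Y_0|X]$. For every $n$,*
$$\inf_{\tilde\beta}\sup_{F\in\mathcal R}E_F|\tilde\beta-\beta_l^{\rm cov}(F)|\ge1/6.$$

## 5 Conclusion

Higher moments can narrow instrumental variable bounds on a welfare gain substantially. With bounded outcomes, discrete covariates, and a binary instrument, mean independence is nevertheless the only order at which the sharp bounds are uniformly root-$n$ estimable. Every fixed higher order has minimax rate $n^{-1/4}$. Among randomized experiments, the hard cases have defiers and few never-takers or few always-takers.

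I leave open the exact logarithmic factor when $k$ or $K$ grows, the best dependence on $M$, and the rates under monotone treatment response.

## Appendix A. Classical Results

Fact 1 can be found in Karlin and Studden (1966). Facts 2–4 are in Borwein and Erdélyi (1995) and Szegő (1975). For Fact 5, see Lepski et al. (1999), Cai and Low (2011), and Wu and Yang (2016).

**Fact 1 (Moment problem).** A linear functional $a\succeq0$ on $\Pi_k$ is integration against some measure on $[-1,1]$.

**Fact 2 (Bernstein, Szegő, Markov).** A real trigonometric polynomial $T$ of degree at most $k$ satisfies $T'^2+k^2T^2\le k^2\max T^2$. An algebraic polynomial $f$ of degree at most $N$ satisfies $\max|f'|\le N\max|f|$ on the unit circle, and $\max|f'|\le2N^2\max|f|$ on $[0,1]$.

**Fact 3 (Fejér–Riesz).** If $\chi\in\Pi_N$ is positive on $[-1,1]$, then $\chi(\cos\omega)=|f(e^{i\omega})|^2$ for a real polynomial $f$ of degree at most $N$ with $f(0)>0$ and no zeros in the closed unit disk. Moreover, $\log f(0)^2=\frac1{2\pi}\int_0^{2\pi}\log\chi(\cos\omega)\,d\omega$.

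**Fact 4 (Hermite–Fejér).** Any values in $[-1,1]$ at the zeros of the Chebyshev polynomial of degree $N$ are interpolated by some $B\in\Pi_{2N-1}$ with $\|B\|\le1$.

**Fact 5 (Moment matching).** Let $\psi$ be continuous on a compact interval, and let $E_\ell(\psi)$ be its best uniform approximation error by polynomials of degree $\ell$. There are two probability measures on the interval with the same first $\ell$ moments whose integrals of $\psi$ differ by $2E_\ell(\psi)$. For $\psi(u)=|u|$ on $[-1,1]$, $E_\ell(\psi)\ge c/\ell$.

**Fact 6 (Le Cam).** Suppose a parameter is at most $b$ under one prior and at least $b+\Delta$ under another, almost surely. If the two marginal laws of the sample are within total variation $v$, the minimax absolute error is at least $\Delta(1-v)/2$.

## Appendix B. Proofs and Useful Lemmas

Constants $c$ and $C$, and those implicit in $O(\cdot)$, may change from line to line. They are absolute except in the proof of Theorem 3, where they may depend on $M$ and $\kappa$.

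### Proof of Theorem 1

Fix $(d,x)$ and write $\pi=\pi^{d,x}$. Under Assumption 1, $m(Q)=E[Q(Y_d)|X=x,Z=z]$ does not depend on $z$ for $Q\in\Pi_k$, and $m\in\mathcal M(\pi)$.

Conversely, let $m\in\mathcal M(\pi)$. By Fact 1, $m-\pi_z$ is represented by a measure of mass $P(D\ne d|X=x,Z=z)$. Draw the unobserved $Y_d$ on $\{D\ne d,X=x,Z=z\}$ from its normalization. This reproduces the data and gives $Y_d$ the moments $m$ in every arm. These choices can be made separately for each $(d,x)$, and $\mathcal M(\pi)$ is compact and convex. This proves (2).

For $Q\in\Pi_k^+$, conic duality gives
$$\inf\{m(Q):m\succeq\pi_z\ \forall z\}=\max\Big\{\sum_z\pi_z(Q_z):Q_z\in\Pi_k^+,\ \sum_zQ_z=Q\Big\},\tag{3}$$
because a large multiple of Lebesgue measure is strictly feasible on the left.

Let $\varphi(u)=\inf\{m(y):m(1)=u,\ m\succeq\pi_z\ \forall z\}$. This function is proper and convex. It is lower semicontinuous because $\|m\|_*=m(1)$ for $m\succeq0$. It therefore equals its biconjugate, so
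$$L(\pi)=\varphi(1)=\sup_{\lambda\in\mathbb R}\big[\inf\{m(\lambda+y):m\succeq\pi_z\ \forall z\}-\lambda\big].$$
For $\lambda<1$ the infimum is $-\infty$, since mass can be added at $-1$. For $\lambda\ge1$ the bracket equals $V_\lambda(\pi)$ by (3). ∎

### Proof of Lemma 1

The terms of degree $k+1$ in $AQ$ cancel, and clearly $A1=y$. Fact 2 applied to $2Q(\cos\omega)-\|Q\|$ gives $(1-y^2)Q'^2/k^2\le Q(\|Q\|-Q)$. By the Cauchy–Schwarz inequality with the unit vector $(y,\sqrt{1-y^2})$,
$$(AQ)^2\le Q^2+(1-y^2)Q'^2/k^2\le\|Q\|Q.\qquad∎$$

### Proof of Theorem 2

For $m\in\mathcal M(\pi)$, let $\mu_z$ be a measure representing $m-\pi_z$. Its mass is at most one.

(i) By (3), there are $Q_z\in\Pi_k^+$ with $\sum_zQ_z=1$ and $\sum_z\pi_z(Q_z)=1-s(\pi)$. Then $\sum_z\mu_z(Q_z)=s(\pi)$ and $\sum_zAQ_z=y$. By Lemma 1 and Cauchy–Schwarz, every $m\in\mathcal M(\pi)$ satisfies
$$\Big|m(y)-\sum_z\pi_z(AQ_z)\Big|=\Big|\sum_z\mu_z(AQ_z)\Big|\le\sum_z\sqrt{\mu_z(Q_z)}\le\sqrt{Ms(\pi)}.$$

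(ii) The left inequality follows from Theorem 1. Since $L-V_1\le2$, we may assume $\Lambda\ge3M/2$.

Let $m$ attain $L(\pi)$. Call $(\lambda,(Q_z))$ a *certificate* if it satisfies the constraints in (1). Its value in (1) is $L(\pi)-G$, where $G=\sum_z\mu_z(Q_z)$ is its *gap*. By Theorem 1, there are certificates with arbitrarily small gap. It suffices to convert any certificate with $\lambda>\Lambda$ into one with $\lambda'\le\Lambda$ and gap at most $G+3M/\Lambda$.

Put $t=2/\Lambda$, so that $t\lambda>2$. Let $W=\sum_z\|Q_z\|$, so that $W\le2M\lambda$. Define
$$\tilde Q_z=Q_z+tAQ_z+\tfrac14t^2\|Q_z\|+\mathbf 1\{z=0\}\,t(1-Ay).$$
Lemma 1 gives $|tAQ_z|\le Q_z+\frac14t^2\|Q_z\|$. Also, $1-Ay=(1-y^2)(1-1/k)$ lies in $[0,1]$. Hence $\tilde Q_z\in\Pi_k$ and
$$0\le\tilde Q_z\le2Q_z+\tfrac12t^2\|Q_z\|+t\mathbf 1\{z=0\}.$$
Since $\sum_zAQ_z=\lambda y+Ay$,
$$\sum_z\tilde Q_z=\lambda+t+\tfrac14t^2W+(1+t\lambda)y.$$
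The polynomials $\tilde Q_z/(1+t\lambda)$ therefore form a certificate with
$$\lambda'=\frac{\lambda+t+t^2W/4}{1+t\lambda}\le\frac1t+\frac t3+\frac{tM}2\le\frac\Lambda2+1\le\Lambda.$$
Its gap is at most
$$\frac{2G+t^2M\lambda+t}{1+t\lambda}\le G+tM+\frac t3\le G+\frac{3M}\Lambda.$$

(iii) Let $\varepsilon=\sum_z\|\pi_z-\pi'_z\|_*$. Every certificate has $\|Q_z\|\le2\lambda$. Thus, whether or not the tuples are feasible,
$$|V_\lambda(\pi)-V_\lambda(\pi')|\le2\lambda\varepsilon.\tag{4}$$
By (ii), $|L(\pi)-L(\pi')|\le3M/\Lambda+2\Lambda\varepsilon$. If $0<\varepsilon\le3M/2$, take $\Lambda=\sqrt{3M/(2\varepsilon)}$. The other cases are trivial. ∎

### Proof of Theorem 3

*Sampling error.* If $Q=\sum_jc_jT_j$ in the Chebyshev basis, then $\sum_jc_j^2\le2\|Q\|^2$. Hence $\|a\|_*^2\le2\sum_{j=0}^ka(T_j)^2$. Given the cell counts, and including the case $n_{xz}=0$,
$$E\|\hat\pi^{d,x}_z-\pi^{d,x}_z\|_*^2\le\frac{4(k+1)}{n_{xz}+1}.$$
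For binomial counts, $E[(n_{xz}+1)^{-1}|n_x]\le1/(\kappa(n_x+1))$. Fix $d$ and let $\varepsilon_x=\sum_z\|\hat\pi_z^{d,x}-\pi_z^{d,x}\|_*$. Summing over the $K$ relevant values of $x$, and then using Cauchy–Schwarz,
$$E\sum_x\frac{n_x}n\varepsilon_x^2\le\frac{8M^2r^2}\kappa,\qquad E\sum_x\frac{n_x}n\varepsilon_x\le Cr.\tag{5}$$
Using the weights $n_x/n$ in (2) adds an expected error of at most $2/\sqrt n\le2r$.

*Small slack.* By Theorem 2(ii) and (4),
$$|L_\Lambda(\hat\pi^{d,x})-L(\pi^{d,x})|\le3M/\Lambda+2\Lambda\varepsilon_x.$$
The same holds for $U$. With (5) and $\Lambda=r^{-1/2}$, the risk is at most $C\sqrt r$. Put $s=\min\{s(F),1/2\}$. This proves the theorem when $s<12Mr$.

*Large slack.* Suppose $s\ge12Mr$, and write $\pi=\pi^{d,x}$. The tuple $\pi^\circ=\pi/(1-s)$ is feasible, and
$$V_\lambda(\pi)=(1-s)V_\lambda(\pi^\circ)-s\lambda.$$
Let $\lambda_s=\sqrt{12M/s}$, which is at most $\Lambda$. Apply Theorem 2(ii) to $\pi^\circ$ with truncation level $\lambda_s/2$. This gives $L(\pi)\ge(1-s)L(\pi^\circ)-s\lambda_s$. Since $V_\lambda(\pi^\circ)\le L(\pi^\circ)$,
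$$V_\lambda(\pi)\le L(\pi)-s(\lambda-\lambda_s)_+.$$
Certificates with bounded $\lambda$ form a compact set, so $\sup_\lambda V_\lambda(\pi)$ is attained at some $\lambda\le\lambda_s$. Combining these observations with (4),
$$|L_\Lambda(\hat\pi)-L(\pi)|\le2\lambda_s\varepsilon_x+\Lambda(2\varepsilon_x-s)_+\le2\lambda_s\varepsilon_x+\Lambda\varepsilon_x^2/s.$$
By (5), the risk is at most $C(r/\sqrt s+r^{3/2}/s)\le Cr/\sqrt s$. ∎

### Lemmas for Theorem 4

The next lemma builds the outcome distributions of compliers and defiers. They can be moved together so that their means change at first order and their masses only at second order. The basic case is $f=g=1$ and $\rho=0$, where $T$ is the Chebyshev polynomial of degree $k$.

**Lemma 2.** *Let $k\ge2$. Let $f$ and $g$ be real polynomials of degree at most $N\le(k-1)/5$ that are positive at $0$, have no zeros in the closed unit disk, and have modulus at most $1$ on the unit circle. Regard $|f|=|f(e^{i\omega})|$ and $|g|=|g(e^{i\omega})|$ as functions of $y=\cos\omega$, and suppose $|g|(1-|f|)\le\rho$. Then there are $T\in\Pi_k$ and measures $\sigma_+,\sigma_-$ with the following properties.*

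*(i) $|T|\le|f|$ everywhere. Moreover, $T=|f|$ at $y=1$ and on the support of $\sigma_+$, and $T=-|f|$ on the support of $\sigma_-$.*

*(ii) $(\sigma_++\sigma_-)(\phi)\le\max_y(|g|\phi)$ for every continuous $\phi\ge0$. If $f=g=1$, each measure has mass $1/2$.*

*(iii) For each $|t|\le1/32$, there is a linear functional $\Delta_t$ on $\Pi_k$ with $\Delta_t\succeq-\sigma_+$, $\Delta_t\succeq-\sigma_-$, and*
$$|\Delta_t(1)|+\big|\Delta_t(y)-\tfrac12tf(0)^2g(0)^2\big|\le C_0(\rho+t^2),$$
*where $C_0$ is an absolute constant.*

*Proof. Step 1: the measures.* Define real trigonometric polynomials $T$ and $S$ of degree $k$ by
$$T(\omega)+iS(\omega)=e^{ik\omega}f(e^{-i\omega})=|f|e^{i\Phi(\omega)},\qquad\Phi(0)=0.$$
The function $T$ is even, and I identify it with an element of $\Pi_k$ through $y=\cos\omega$. Primes in this proof denote derivatives in $\omega$.

Each zero $a$ of $f$ has $|a|>1$, so $\mathrm{Re}\,[e^{i\omega}/(e^{i\omega}-a)]<1/2$. Hence $\Phi'\ge k-N/2\ge k/2$. Also $\Phi(2\pi)=2\pi k$. Let $\omega_j$ solve $\Phi(\omega_j)=j\pi$ for $j=0,\dots,2k-1$. These are $2k$ simple zeros of $S$, and so they are all of its complex zeros modulo $2\pi$. At $\omega_j$,
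$$T=(-1)^j|f|,\qquad|S'|\ge k|f|/2.$$
Put $w_j=|g(e^{i\omega_j})|/(2k)$. Let $\sigma_+$ and $\sigma_-$ be the sums of $w_j\iota_{\cos\omega_j}$ over even and odd $j$. Properties (i) and (ii) follow.

*Step 2: a linear identity.* Let
$$H(\omega)=\mathrm{Im}\big[e^{i(k-1)\omega}f(e^{-i\omega})^3g(e^{-i\omega})^2\big].$$
This is a sine polynomial with leading term $f(0)^3g(0)^2\sin(k-1)\omega$. By Fact 2,
$$|H|\le|f|^3|g|,\qquad|H'|\le(k-1+5N)|f|^2|g|\le2k|f|^2|g|,\qquad|S''|\le k^2.$$
For $Q\in\Pi_{k+1}$, put $q(\omega)=Q(\cos\omega)$. The residue of $Hq/S^2$ at $\omega_j$ is $a_jq(\omega_j)+b_jq'(\omega_j)$, where
$$a_j=\Big(\frac{H'}{S'^2}-\frac{HS''}{S'^3}\Big)(\omega_j),\qquad b_j=\frac H{S'^2}(\omega_j).$$
The bounds above give $|a_j|\le32w_j$ and $|b_j|\le8w_j/k$.

Let $\Gamma(Q)$ be the sum of these residues, and let $b$ be the coefficient of $\sin2k\omega$ in $Hq$. The function $Hq/S^2$ is periodic and tends to $\pm2ib/f(0)^2$ as $\mathrm{Im}\,\omega\to\mp\infty$. Integrating around a tall rectangle of width $2\pi$ gives $\Gamma(Q)=4b/f(0)^2$. If $Q\in\Pi_k$, then $b=0$. If $Q=yT$, then $b=f(0)^4g(0)^2/4$. Thus
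$$\Gamma(Q)=0\ \text{ for }Q\in\Pi_k,\qquad\Gamma(yT)=f(0)^2g(0)^2.\tag{6}$$

*Step 3: the perturbation.* Let
$$w_j^t=w_j+(-1)^jta_j\in[0,2w_j],\qquad\omega_j^t=\omega_j+(-1)^jtb_j/w_j.$$
Define $\sigma_\pm^t$ from these weights and nodes as in Step 1. We have $|\omega_j^t-\omega_j|\le8|t|/k$ and $\sum_jw_j\le1$. For $Q\in\Pi_{k+1}$, Fact 2 gives $|q'|\le2k\|Q\|$ and $|q''|\le4k^2\|Q\|$. By Taylor's theorem,
$$(\sigma_+^t-\sigma_-^t)(Q)=(\sigma_+-\sigma_-)(Q)+t\,\Gamma(Q)+O(t^2\|Q\|).\tag{7}$$

Fact 2 also shows that $\sqrt{1\pm T}$ is $k$-Lipschitz in $\omega$. Therefore
$$\sum_jw_j^t\big(1-(-1)^jT(\omega_j^t)\big)\le4\sum_jw_j\big(1-|f(e^{i\omega_j})|\big)+O(t^2)=O(\rho+t^2).$$
For $\phi\in\{1,y\}$, it follows that $(\sigma_+^t+\sigma_-^t)(\phi)=(\sigma_+^t-\sigma_-^t)(\phi T)+O(\rho+t^2)$. Subtract the case $t=0$ and use (7):
$$(\sigma_+^t+\sigma_-^t-\sigma_+-\sigma_-)(\phi)=t\,\Gamma(\phi T)+O(\rho+t^2).\tag{8}$$

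By (6) and (7), the functional $(\sigma_-^t-\sigma_-)-(\sigma_+^t-\sigma_+)$ has norm $O(t^2)$ on $\Pi_k$. By the Hahn–Banach theorem, it equals $\xi_+-\xi_-$ on $\Pi_k$ for some measures $\xi_\pm$ of mass $O(t^2)$. On $\Pi_k$, define
$$\Delta_t=\sigma_+^t-\sigma_++\xi_+=\sigma_-^t-\sigma_-+\xi_-.$$
Both order relations in (iii) are immediate. Averaging the two expressions and applying (8) and (6) gives the estimate. ∎

**Lemma 3.** *In Lemma 2, suppose $f(0)^2g(0)^2\ge e^{-18}$. Let $\nu_{\rm co}\ge\sigma_+/8$, $\nu_{\rm de}\ge\sigma_-/8$, and $\nu_{\rm at}$ be measures whose sum $\nu$ has mass $1-s$. Suppose some $Q\in\Pi_k$ with $\|Q\|\le1$ satisfies*
$$\nu_{\rm co}(1-Q)+\nu_{\rm de}(1+Q)\le4\rho.\tag{9}$$
*Put $\pi_1=\nu_{\rm at}+\nu_{\rm co}$ and $\pi_0=\nu_{\rm at}+\nu_{\rm de}$. There are absolute constants $c_1,C_1>0$ such that, if $s\ge C_1\rho$,*
$$c_1\sqrt s\le\nu(y)-L(\pi)\le4\sqrt s.$$

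*Proof.* Let $c_0=\min\{1/32,\ e^{-18}/(8C_0)\}$ and $C_1=c_0^{-2}$.

Using $Q_1=(1+Q)/2$ and $Q_0=(1-Q)/2$ in (3) gives $s(\pi)\le s+2\rho\le2s$. The measure $\nu+s\iota_0$ belongs to $\mathcal M(\pi)$ and has mean $\nu(y)$. Theorem 2(i) now gives the right inequality.

For the left inequality, take $t=-c_0\sqrt s$, so that $\rho\le t^2$. The error in Lemma 2(iii) is at most $2C_0t^2\le e^{-18}c_0s/4$. Hence $\Delta_t(1)\le s$ and $\Delta_t(y)\le-e^{-18}c_0\sqrt s/4$. The functional
$$m=\nu+\Delta_t/8+(s-\Delta_t(1)/8)\,\iota_0$$
belongs to $\mathcal M(\pi)$ and satisfies $m(y)\le\nu(y)-e^{-18}c_0\sqrt s/32$. ∎

**Lemma 4.** *Suppose the law of one observation depends on $u\in[-1,1]^I$ only through $I$ disjoint pairs of atoms, with probabilities $p(1\pm\alpha u_i)/2$, where $0<\alpha\le1$. Draw the $u_i$ independently from one of two priors that have the same first $\ell\ge0$ moments. The two marginal laws of $n$ observations are within total variation*
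$$I\Big(\sum_{j>\ell}\frac{(np\alpha^2)^j}{j!}\Big)^{1/2}.$$
*If $\ell\ge\log n$, $I\le n$, and $np\alpha^2\le e^{-5}\ell$, this is at most $1/n$.*

*Proof.* Condition on which observations fall in each pair. The law of this information does not depend on $u$. A pair with $N$ observations yields $N$ signs, which are independent with mean $\alpha u_i$ given $u_i$.

Expand the two marginal densities of these signs, relative to the uniform law, in products of signs. The coefficients of degree $j\le\ell$ agree, and the others differ by at most $2\alpha^j$. By Parseval's identity, the total variation is at most $(\sum_{j>\ell}\binom Nj\alpha^{2j})^{1/2}$. Sum over pairs, and use Jensen's inequality with $E\binom Nj\le(np)^j/j!$.

Under the last set of conditions, the $j$th term of the sum is at most $e^{-4j}$. The bound is then at most $ne^{-2\ell}\le1/n$. ∎

### Proof of Theorem 4

At a covariate value with $\theta_{10}=1$, I use the following experiment. The measures $\nu_{\rm co}$, $\nu_{\rm de}$, and $\nu_{\rm at}$ give the distribution of $Y_1$ among compliers, defiers, and always-takers, each scaled by the share of that type. The remaining share $s$ consists of never-takers with $Y_1=0$. Everyone has $Y_0=1$, so $U(\pi^{0,x})=1$ and the integrand in (2) is $L(\pi)-1$.

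At a value with $\theta_{01}=1$, interchange the labels of both the treatment and the instrument. This preserves the first stage and the integrand.

I allow the statistician to see which term of a sum of measures generated each observation. This can only lower the minimax risk.

**Part (a).** Apply Lemma 2 with $f=g=1$ and $\rho=0$. For $u\in[0,1]$ and $0<\alpha\le1$, let
$$s=\frac{\alpha u}{16},\qquad\nu_{\rm co}=\frac{\sigma_+}8+\Big(\frac78-s\Big)\iota_1,\qquad\nu_{\rm de}=\frac{\sigma_-}8,\qquad\nu_{\rm at}=0.\tag{10}$$
The first stage is $7/8-s\ge1/4$, and (9) holds with $Q=T$. Let $\psi(u)$ be the value of $L(\pi)$ at $0$ minus its value at $u$. Since $\nu(y)$ falls by $s$, Lemma 3 gives
$$\tfrac14c_1\sqrt{\alpha u}\le\psi(u)\le2\sqrt{\alpha u}.\tag{11}$$

The data depend on $u$ only through the arm $Z=1$. There the untreated have mass $(1+\alpha u)/16$. Pair them with a piece of mass $(1-\alpha u)/16$ of the treated atom at $1$. What remains of that atom does not depend on $u$.

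Put all the mass of $X$ on one of the $K$ values, and take $\alpha=n^{-1/2}$. Apply Lemma 4 with $I=1$, $\ell=0$, and $p=1/16$. The samples under $u=0$ and $u=1$ are within total variation $(e^{1/16}-1)^{1/2}<0.3$. Part (a) follows from (11) and Fact 6.

For the other parts, put $\ell=\lceil\log n\rceil$. We may assume that $n$ exceeds any given absolute constant, since otherwise (a) implies both claims.

**Part (b).** Suppose $k\ge C_2\ell^4$, where $C_2$ is a large absolute constant.

*Step 1: a window around $y=0$.* Put $\tau=e^{-2\ell}$, $\rho=2e^{-\ell}$, and $N=24\ell^3$. Then $N\le(k-1)/5$. Let $\bar S_y$ be the average of $N$ independent signs with mean $y$. For $i=1,2,3$, define
$$\chi_i(y)=\tau+(1-\tau)\,P\big(|\bar S_y|>(i+\tfrac12)/\ell\big).$$
Then $\chi_i\in\Pi_N$ and $\tau\le\chi_i\le1$. By Hoeffding's inequality,
$$\chi_i\le2\tau\ \text{ for }|y|\le i/\ell,\qquad\chi_i\ge1-\tau\ \text{ for }|y|\ge(i+1)/\ell.$$

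Use Fact 3 to write $\chi_2=|f|^2$ and $\chi_3=|g|^2$. Considering $|y|\le3/\ell$ and $|y|\ge3/\ell$ separately gives
$$|g|(1-|f|)\le\rho,\qquad|g|(1-\chi_1)\le\rho.\tag{12}$$
The set $\{|\cos\omega|<4/\ell\}$ is at most a fraction $4/\ell$ of the circle. Hence $\log f(0)^2$ and $\log g(0)^2$ are both at least $-8+\log(1-\tau)\ge-9$. Take $T$ and $\sigma_\pm$ from Lemma 2.

*Step 2: the family.* Let $J=\lfloor k/(20\ell)\rfloor$. The Chebyshev polynomial of degree $\lfloor k/4\rfloor$ has at least $2J$ zeros in $[-1/\ell,1/\ell]$. Choose $2J$ of them and call them $y_1^\pm,\dots,y_J^\pm$. Put $\alpha=r/20$. For $u\in[-1,1]^J$, let
$$\pi_1=\frac{\sigma_+}8+\gamma\iota_1+\frac1{16J}\sum_{j,\pm}(1\pm\alpha u_j)\,\iota_{y_j^\pm},\qquad\pi_0=\frac{\sigma_-}8+\frac1{16J}\sum_{j,\pm}\iota_{y_j^\pm}.$$
Here $\gamma=\frac78-\frac18(\sigma_++\sigma_-)(1)-s_*$, with $s_*\in[0,3/16]$ chosen in Step 3. The masses do not depend on $u$ and satisfy $\pi_0(1)\le1/4$ and $1/2\le\pi_1(1)\le1$. The observed law is thus well defined for every $u$, and its first stage is at least $1/4$.

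Assign the common part of the two sums to always-takers. Assign the rest of $\pi_1$ to compliers and the rest of $\pi_0$ to defiers. With $\bar u=J^{-1}\sum_j|u_j|$, the share left for never-takers is
$$s=s_*-\alpha\bar u/16.$$
This defines a randomized experiment whenever $s\ge0$. Also, $\nu(y)$ is within $\alpha/(16\ell)$ of a constant $v_*$ that does not depend on $u$.

I now verify (9) when $s\geq0$. By Fact 4, there is a polynomial $B$ of degree at most $k/2$ with $\|B\|\le1$ and $B(y_j^\pm)=\pm\operatorname{sign}u_j$. Let
$$Q^*=T+(1-\chi_1)B,\qquad Q=Q^*/(1+\rho).$$
We have $|T|\le\rho$ for $|y|\le2/\ell$, and $1-\chi_1\le\rho$ elsewhere. So $Q\in\Pi_k$ and $\|Q\|\le1$.

First put $Q^*$ in place of $Q$ in (9). The terms $\sigma_\pm/8$ contribute at most $\rho/4$, by (12) and Lemma 2(i)–(ii). At the remaining complier and defier atoms, $Q^*$ is within $2\rho$ of $1$ and $-1$, respectively, so these contribute at most $2\rho$. Passing from $Q^*$ to $Q$ adds at most $\rho$. This proves (9).

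*Step 3: the priors.* By Fact 5, there are two priors on $[-1,1]$ with the same first $\ell$ moments under which $E|u_j|$ equals $a$ and $a-b$, respectively, where $b\ge c/\ell$. Let $X$ be uniform on the $K$ values, and draw all $JK$ coordinates independently from the same prior.

Fix an absolute constant $\eta\in(0,1)$ with $4\sqrt{3\eta}\le c_1/2$, and put $s_*=\alpha(a+2\eta b)/16$. By Hoeffding's inequality, $\bar u$ is within $\eta b$ of its mean at every covariate value, except with probability at most $2K\exp(-2J\eta^2b^2)$. This is at most $0.1$ when $C_2$ is large, since $K\le e^\ell$. Condition both priors on this event.

Put $s_1=\alpha b/16$. At every covariate value, we now have $\eta s_1\le s\le3\eta s_1$ under the first prior and $s\ge s_1$ under the second. Both conditioned priors are therefore supported on $\mathcal R$. For large $n$, $\eta s_1\ge C_1\rho$, because $s_1\ge cn^{-1/2}/\ell$ and $\rho\le2/n$. By Lemma 3, the values of $\beta_l$ under the two priors are separated by at least
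$$\tfrac12c_1\sqrt{s_1}-\frac\alpha{8\ell}\ \ge\ c\sqrt{r/\ell}.$$

Lemma 4 applies to the unconditioned priors with $I=JK\le n$ and $p=1/(16JK)$. Indeed, $J\geq k/(40\ell)$ gives $np\alpha^2\le\ell/160\le e^{-5}\ell$. After conditioning, the total variation is at most $1/n+0.2$. Fact 6 proves (b).

**Part (c).** If $k\ge C_2\ell^4$, use (b). Suppose instead that $k<C_2\ell^4$, and let $C_3$ be a large absolute constant. If $K<C_3\ell^4$, then (a) implies (c). So assume $K\ge C_3\ell^4$.

Let $X$ be uniform on the $K$ values. At each value use (10), with its own $u_x$ and with $\alpha=\sqrt{K/n}/20$. Then $\beta_l$ equals a constant minus $K^{-1}\sum_x\psi(u_x)$. The function $\psi$ is continuous by Theorem 2(iii).

By (11), the best polynomial approximation of degree $\ell$ to $\psi$ on $[0,1]$ is bounded by $4\sqrt\alpha$. The Markov inequality in Fact 2 gives
$$\tfrac14c_1\sqrt{\alpha u}\le\psi(u)-\psi(0)\le2E_\ell(\psi)+8\ell^2\sqrt\alpha\,u.$$
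Taking $\sqrt u=c_1/(64\ell^2)$ yields $E_\ell(\psi)\ge c\sqrt\alpha/\ell^2$.

Draw the $u_x$ independently from either of the two priors that Fact 5 provides for $\psi$. The two means of $\beta_l$ differ by $2E_\ell(\psi)$, and its standard deviations are at most $2\sqrt{\alpha/K}$. When $C_3$ is large, Chebyshev's inequality puts $\beta_l$ within $E_\ell(\psi)/2$ of its mean with probability at least $0.9$. Condition on these events.

Lemma 4, with $I=K$ and $p=1/(16K)$, again bounds the total variation by $1/n+0.2$. By Fact 6,
$$R_n\ge c(K/n)^{1/4}\ell^{-2}\ge c(kK/n)^{1/4}\ell^{-3}.\qquad∎$$

### Proof of Corollary 1

The first claim follows from Theorem 3 and Markov's inequality. For the second, let $F_0$ and $F_1$ be the distributions with $u=0$ and $u=1$ in the proof of Theorem 4(a). An honest interval contains $\beta_l(F_1)$ with probability at least $0.95$ under $F_1$, and hence at least $0.65$ under $F_0$. By (11), $\beta_l(F_0)-\beta_l(F_1)\ge c_1n^{-1/4}/4$. ∎

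### Proof of Theorem 5

Put all the mass of $X$ on one of the $K$ values. Relabeling as in the proof of Theorem 4, we may assume $\theta_{10}=1$ there. The restrictions are invariant to affine changes of the outcome, so I rescale outcomes to $[0,1]$. Fix $0<\eta\le1/5$.

In population I, a share $2/3$ are compliers with $(Y_1,Y_0)=(\eta,0)$. The rest are defiers with $(Y_1,Y_0)=(0,\eta)$. The observed outcome is $0$ when $Z=0$, so the restrictions force $E[Y_1Y_0|Z=1]=0$. The observed outcome is $\eta>0$ when $Z=1$, so every counterfactual outcome in that arm must be zero. Hence $\beta_l^{\rm cov}=\eta/3$.

Population II replaces compliers of mass $\eta/6$ with always-takers who have $(Y_1,Y_0)=(1,0)$. Both populations generate distributions in $\mathcal R$. In population II, change only unobserved values of $Y_0$, as follows.

- When $Z=1$, set $Y_0=1$ for compliers of total mass $1/6$.
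- When $Z=0$, set $Y_0=1$ for the always-takers.
- When $Z=0$, give defiers $Y_0=1/2$ with mass $\frac43\eta(1-\eta)$, $Y_0=1$ with mass $\frac16(1+\eta)-\frac23\eta(1-\eta)$, and $Y_0=0$ otherwise. These two masses are nonnegative and sum to at most $1/3$.

The data and the distribution of $Y_1$ are unchanged. In both arms,
$$E[Y_0|Z]=\tfrac16+\tfrac\eta3,\qquad E[Y_0^2|Z]=\tfrac16+\tfrac{\eta^2}3,\qquad E[Y_1Y_0|Z]=\tfrac\eta6.$$
All the restrictions hold, so $\beta_l^{\rm cov}\le\eta/3-(1-\eta)/6$ in population II.

On the original scale, the two bounds differ by at least $(1-\eta)/3$. The two samples are within total variation $n\eta/6$. Apply Fact 6 and let $\eta\to0$. ∎
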